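# Heavy Tails, Outliers and the Intercept: Design-Dependent Minimax Rates in Robust Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse linear regression in which the noise is i.i.d. with $\tau\ge2$ moments and an adversary rewrites a fraction $\varepsilon$ of the responses. We ask for which designs heavy tails make the outliers more costly. For an arbitrary design matrix, we describe the perturbations that the adversary can conceal, and show that $\tau$ enters only through their component along the constant vector. For sub-Gaussian designs with arbitrary mean, we find the minimax rate over approximately sparse vectors up to constants. The cost of the outliers ranges from $\varepsilon$ to $\varepsilon^{1-1/\tau}$. It is governed by the angle between the constants and the span of $K$ covariates, where $K$ can be of the order of the squared sparsity. The same kind of angle determines the price of not knowing $\tau$. Our results also correct a lower bound of Minsker, Ndaoud and Wang.

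## 1. Introduction

Heavy-tailed noise and adversarial outliers are known to reinforce each other. A fraction $\varepsilon$ of outliers forces an error of order $\varepsilon$ in the estimation of a Gaussian mean, and of order $\varepsilon^{1-1/\tau}$ if the distribution is only known to have $\tau$ bounded moments. This paper examines the same interaction in the regression model
$$
y_i=X_i^T\beta^*+\theta_i^*+\xi_i,\qquad i=1,\dots,n. \tag{1.1}
$$
Here $\beta^*\in\mathbb R^p$ has about $s$ non-zero coordinates, and the $\xi_i$ are i.i.d. with an unknown centered law. The vector $\theta^*$ has at most $o=\varepsilon n$ non-zero entries. It is chosen by a possibly randomized adversary who sees everything else.

Minsker, Ndaoud and Wang [16] analyzed a robust square-root Slope estimator in this model. For centered sub-Gaussian designs, its contamination error is $\varepsilon^{1-1/\tau}$ up to a logarithm, at sufficiently high confidence levels. They also stated a lower bound of this order for every design with a column in $\{-1,1\}^n$. That condition puts an intercept and a balanced column of signs on the same footing, which suggests a question: *what property of the design decides whether heavy tails increase the cost of outliers?* Our answer has four parts.

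**(a)** For every design matrix, $\tau$ affects only how far the adversary can move $X\beta^*$ along the constant vector $\mathbf 1$. For a single column of signs in which the rarer sign has frequency $\nu$, the large-sample minimax error is of order $\min\{\varepsilon^{1-1/\tau},\varepsilon/\nu\}$. Thus the lower bound of [16] holds for an intercept and fails for a balanced column.

**(b)** For sub-Gaussian designs with arbitrary mean, the minimax prediction error over approximately sparse vectors, at constant confidence, is of order
$$
\sqrt{\frac{s\log(ep/s)}n}+\min\left\{\varepsilon^{1-1/\tau},\ \frac{\varepsilon+n^{-1/2}}{\sin\alpha_K}\right\},
\qquad K\asymp s+\frac{s^2\log(ep/s)}{1+n\varepsilon^2}.
$$
Here $\alpha_K$ is the smallest angle in $L_2$ between the constants and a linear combination of $K$ covariates. A polynomial-time estimator attains this rate up to a factor $\sqrt{\log(e/\varepsilon)}$, without knowing $\varepsilon$ or the law of the design.

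**(c)** Combinations of far more than $s$ covariates matter even when $\beta^*$ is exactly $s$-sparse. For finite $\tau$, the lower bound in (b) persists on that class once the logarithm is deleted from $K$.

**(d)** If $\varepsilon$ is unknown and $\tau$ is only known to be at least $\tau_0$, the best estimator loses a factor of order
$$
\min\left\{\frac1{\sin\alpha_s},\ \Big(\frac n{s\log(ep/s)}\Big)^{1/(2\tau_0)}\right\}.
$$

### 1.1. Structure of the paper.

Section 2 states the results and explains the ideas behind them. Section 3 relates them to earlier work. Appendix A contains three lemmas, and Appendix B contains the proofs of the theorems.

### 1.2. Notation.

The letters $C$ and $c$ denote sufficiently large and sufficiently small positive constants. They are absolute for deterministic designs, and may depend on the number $\kappa$ in Assumption 2 for random designs. We write $a\asymp b$ if $cb\le a\le Cb$. Throughout, $0<\delta\le1/100$, $s\le p$, and
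$$
\varepsilon=\frac on,\quad \eta=\sqrt{\frac{\log(1/\delta)}n},\quad \varepsilon_*=\varepsilon\vee\eta,\quad r_0=\sqrt{\frac{s\log(ep/s)}n},\quad r=r_0+\eta .
$$
The projection of $x$ onto $[-T,T]$ is $[x]_T$; on vectors it acts coordinatewise. The vector $\mathrm{top}_k(v)$ retains the $k$ largest coordinates of $v$ in absolute value, or all of them if $k\ge p$. We set
$$
\|v\|_{(k)}=\|\mathrm{top}_k(v)\|_2,\qquad \|u\|_*=\|u\|_2+\|u\|_1/\sqrt s,\qquad \psi=\tanh .
$$

## 2. Main results.

We take the noise level to be known and normalize it to one.

**Assumption 1.** The $\xi_i$ are i.i.d. and independent of the design. Their law belongs to $\mathcal P_\tau=\{P:\ \mathbf E\xi=0,\ \|\xi\|_{L_\tau}\le1\}$ for some $\tau\in[2,\infty]$.

The design matrix $X$ is either deterministic and arbitrary, or random as follows.

**Assumption 2.** $X_i=\mu+Z_i$, where $\mu\in\mathbb R^p$ is arbitrary and the $Z_i$ are i.i.d. and centered. Their covariance satisfies $\Gamma\succeq\kappa I$ with $\kappa>0$, and $\mathbf Ee^{\langle Z_1,u\rangle}\le e^{\|u\|_2^2/2}$ for all $u$.

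For a deterministic design, the loss $\|\cdot\|$ is any seminorm on $\mathbb R^p$. For a random design it is the prediction norm $\|u\|_\Sigma=(\mathbf E(X_1^Tu)^2)^{1/2}$.

The minimax error $\mathfrak R(\mathcal A)$ is the infimum of all $R$ for which some estimator satisfies $\Pr(\|\widehat\beta-\beta^*\|>R)\le\delta$ for every $\beta^*\in\mathcal A$, every noise law in $\mathcal P_\tau$ and every adversary. The following objects will describe it.

- Let $\mathcal B_0$ be the set of $s$-sparse vectors. The set of approximately sparse vectors is
$$
\mathcal B=\{b+v:\ b\in\mathcal B_0,\ \|v\|_1\le\sqrt s\,r_0\}.
$$
- For a deterministic design, put
$$
\mathcal T(o,k)=\Big\{D\mathbf 1+g+h\in\mathbb R^n:\ |D|\le(o/n)^{1-1/\tau},\ \|g\|_2^2\le k,\ \sum_i(|h_i|\wedge1)\le o\Big\},
$$
$$
\omega(o,k)=\sup\{\|u\|:\ \|u\|_0\le2s,\ Xu\in\mathcal T(o,k)\}.
$$
- For a random design, define the angle $\alpha_k$ by
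$$
\sin^2\alpha_k=\min_{0<\|u\|_0\le k}\frac{\mathrm{Var}(X_1^Tu)}{\mathbf E(X_1^Tu)^2}.
$$
Since $\kappa I\preceq\Gamma\preceq I$, we have $1/\sin\alpha_k\asymp1+\|\mu\|_{(k)}$. Finally, let
$$
\Psi_\tau(\varepsilon)=r+\min\Big\{\varepsilon^{1-1/\tau},\ \frac{\varepsilon_*}{\sin\alpha_K}\Big\},\qquad K=s+\Big\lfloor\frac{s^2\log(ep/s)}{n\varepsilon_*^2}\Big\rfloor .
$$

### 2.1. Upper error bounds.

The first result requires no restricted eigenvalue or incoherence condition.

**Theorem 2.1.** *Let $X$ be any deterministic matrix and let Assumption 1 hold. Put $k=s\log(epn)+\log(1/\delta)$ and suppose that $k\le o\le cn$. There is an $s$-sparse estimator such that, for every $\beta^*\in\mathcal B_0$,*
$$
X(\widehat\beta-\beta^*)\in\mathcal T(Co,Ck)
$$
*with probability at least $1-\delta$. In particular, $\mathfrak R(\mathcal B_0)\le\omega(Co,Ck)$.*

**Theorem 2.2.** *Let Assumptions 1 and 2 hold, and let $r\vee\varepsilon\le c$. There is an estimator, depending only on the data and on $(s,\tau,\delta,\kappa)$, such that for every $\beta^*\in\mathcal B$,*
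$$
\|\widehat\beta-\beta^*\|_\Sigma\le C\,\Psi_\tau(\varepsilon)
$$
*with probability at least $1-\delta$. A polynomial-time estimator with the same inputs satisfies, for $o\geq1$ and with the same probability,*
$$
\|\widehat\beta-\beta^*\|_\Sigma\le C\Big(r+\ell\varepsilon+\min\Big\{\varepsilon^{1-1/\tau},\frac{\ell\varepsilon_*}{\sin\alpha_K}\Big\}\Big),\qquad \ell=\sqrt{\log(e/\varepsilon)}. \tag{2.1}
$$

### 2.2. Lower error bounds.

The lower bounds hold for each individual design, even if the estimator knows $o$ and the law of the design.

**Theorem 2.3.** *For any deterministic $X$ and $\log(1/\delta)\le o\le n$,*
$$
\mathfrak R(\mathcal B_0)\ge\tfrac12\,\omega\big(co,\ c\log(1/\delta)\big).
$$

If $\delta\le(epn)^{-s}$, Theorems 2.1 and 2.3 agree for every design and every seminorm, up to constants in the arguments of $\omega$. For random designs, no such restriction on $\delta$ is needed.

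**Theorem 2.4.** *Let Assumption 2 hold, with $s\ge2$ and $r\vee\varepsilon\le c$.*

*(i) $\mathfrak R(\mathcal B)\ge c\,\Psi_\tau(\varepsilon)$. Hence $\mathfrak R(\mathcal B)\asymp\Psi_\tau(\varepsilon)$.*

*(ii) If $\tau<\infty$ and $K_0=s+\lfloor s^2/(n\varepsilon_*^2)\rfloor$, then*
$$
\mathfrak R(\mathcal B_0)\ge c_\tau\Big(r+\min\Big\{\varepsilon^{1-1/\tau},\frac{\varepsilon_*}{\sin\alpha_{K_0}}\Big\}\Big),
$$
*where $c_\tau>0$ depends only on $\tau$ and $\kappa$.*

Since $K/K_0\le2\log(ep/s)$, the upper and lower bounds on $\mathcal B_0$ differ by at most a factor of order $\sqrt{\log(ep/s)}$. They match if $\varepsilon_*\ge r_0$, if $p\le Cs$, or if $\|\mu\|_2\le C\|\mu\|_{(s)}$.

As an example, let the covariates be independent fair bits and let $p\ge s^2\log(ep/s)$. If the bits are coded as $\pm1$, the rate is $r+\varepsilon$ for every $\tau$. If they are coded as $0$ and $1$, it is
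$$
r+\min\big\{\varepsilon^{1-1/\tau},\ \sqrt s\,(r+\varepsilon)\big\}.
$$
When $1\ll\sqrt s\ll r^{-1/\tau}$, the second rate passes through five regimes as $\varepsilon$ grows: $r$, then $\varepsilon^{1-1/\tau}$, then a plateau at $\sqrt s\,r$, then $\sqrt s\,\varepsilon$, and $\varepsilon^{1-1/\tau}$ again.

### 2.3. Columns of signs and unknown tails.

**Corollary 2.1.** *Let $p=1$ and $X\in\{-1,1\}^n$, and let the rarer sign have frequency $\nu$. If $\delta\le1/n$ and $3\log(1/\delta)\le o\le cn$, the minimax error for the loss $|\widehat\beta-\beta^*|$ is of order*
$$
\eta+\min\Big\{\varepsilon^{1-1/\tau},\ \frac\varepsilon\nu+\frac\eta{\sqrt\nu}\Big\}.
$$

**Remark 2.1.** Theorem 2.3 in the arXiv version of [16] asserts the lower bound $\varepsilon^{1-1/\tau}$ whenever a column $v$ of $X$ lies in $\{-1,1\}^n$. The noise constructed in its proof contains $v_i$ times an asymmetric variable, so it is identically distributed only if $v$ is constant. That argument applies to an intercept, and to independent noise whose law may vary with $i$.

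For i.i.d. noise the statement fails, even when the noise is multiplied by an unknown $\sigma$ as in [16]. Take one balanced column and pair observations of opposite signs. The half-differences equal $\beta^*+\sigma(\xi-\xi')/2$, with at most $o$ exceptions. The variable $\xi-\xi'$ is symmetric. Cutting $[-2,2]$ into intervals of length at most $x\le1$ and applying the Cauchy–Schwarz inequality gives $\Pr(|\xi-\xi'|\le x)\ge cx$. By Hoeffding's inequality, the median of the half-differences is within $C\sigma(\varepsilon+\eta)$ of $\beta^*$ with probability at least $1-\delta$, provided $\varepsilon+\eta\le c$.

The estimators of [16] take $\tau$ as an input, and so do ours. The next result shows when this is avoidable.

**Theorem 2.5.** *Let Assumption 2 hold, with $r\le c/2$, and fix $\tau_0\ge2$. Let $\Pi$ be the infimum of all $\Lambda$ for which a single estimator satisfies $\|\widehat\beta-\beta^*\|_\Sigma\le\Lambda\Psi_\tau(\varepsilon)$ with probability at least $1-\delta$, for all $\tau\in[\tau_0,\infty]$, all noise laws in $\mathcal P_\tau$, all $\varepsilon\in[0,c]$ and all $\beta^*\in\mathcal B$. Then*
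$$
\Pi\asymp\min\{1/\sin\alpha_s,\ r^{-1/\tau_0}\}.
$$

### 2.4. Main ideas of the proofs.

A heavy-tailed law can have its bulk displaced by $\varepsilon^{1-1/\tau}$, with the mean restored by a remote piece of mass $\varepsilon$. The adversary can erase or imitate that piece. Because the noise is identically distributed, the displacement is the same for every observation. It therefore cancels from each bounded contrast $\sum_iw_i\psi(y_i-X_i^Tb)$ with $\sum_iw_i=0$. Testing a suitable family of contrasts gives Theorem 2.1.

For random designs, differences of observations give a pilot $b_0$ whose Euclidean error does not depend on $\tau$. It remains to estimate one number, $D=\mu^T(\beta^*-b_0)$. This is both the mean of the uncorrupted residuals and a linear functional of their regression coefficients. Estimating it in these two ways produces the two terms of the minimum in $\Psi_\tau$.

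For Theorem 2.4(ii), we draw an $s$-sparse vector at random on $K_0$ coordinates. Marton's transportation inequality shows that the adversary can conceal any mixture whose Kullback–Leibler divergence from the null is at most $c\,o^2/n$.

## 3. Discussion and comparison to existing results.

The two ends of our range are essentially known. With an intercept, the term $\varepsilon^{1-1/\tau}$ comes from robust mean estimation [13, 16]. For centered designs with Gaussian or sub-Gaussian noise, the term $\varepsilon$ appears in [3, 8] under Huber contamination. It is attained up to logarithms under adversarial response contamination in [6, 19]. Sasai and Fujisawa [18] obtain $\varepsilon\sqrt{\log(1/\varepsilon)}$ for centered designs under a first-moment condition on the noise.

It is also classical that asymmetric errors bias only the intercept of an M-estimator [2], and pairwise differences are used for this reason in [17]. Among recent papers, Li and Neykov [11] study minimax rates under strong contamination with general noise. Diakonikolas et al. [7] find a dependence on the *tails* of the design when the positions of the outliers are random. To our knowledge, the description for arbitrary designs, the rates between the two ends, and the dependence of the price of adaptation on the design are new.

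Several tools are borrowed. Disguising outliers as noise follows [5, 16]. The weights in Section B.4 are a bounded version of the debiasing weights of [1, 10, 21]. The scale $s^2$ is familiar from the estimation of linear functionals of sparse vectors without outliers [1, 4, 20]. The transportation inequality is Marton's [15], and concentration of measure was used to construct attacks on training data in [14]. Adaptation to $o$ follows Lepski's method; see [9].

The results have some limits. Unlike [16], we treat $s$ and the noise level as known. The estimator of Theorem 2.1 and the first estimator of Theorem 2.2 are not computationally efficient. On exactly sparse vectors, a gap of at most $\sqrt{\log(ep/s)}$ remains for some dense means $\mu$.

## Appendix A. Technical results.

We use three standard facts.

**(F1)** Every $u$ is a sum of $s$-sparse vectors whose Euclidean norms add up to at most $\|u\|_*$. Hence $|\langle v,u\rangle|\le\|v\|_{(s)}\|u\|_*$.

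**(F2)** If $\mathbf Ee^{\langle V,u\rangle}\le e^{a^2\|u\|_2^2/n}$ for all $s$-sparse $u$, then $\|V\|_{(s)}\le Ca(r_0+\sqrt{x/n})$ with probability at least $1-e^{-x}$. This follows from a union bound over a net. In particular, $\{\|u\|_*\le1\}$ has Gaussian width at most $C\sqrt n\,r_0$.

**(F3)** Let $A$ have $m$ i.i.d. rows satisfying the conditions on $Z_1$, and let $U$ be a symmetric subset of the unit ball with Gaussian width $w(U)$. Then $\sup_{u\in U}\|Au\|_2\le C(\sqrt m+w(U)+\sqrt x)$ with probability at least $1-2e^{-x}$; see [12].

We call an event *likely* if its probability is at least $1-\delta/50$. Each proof uses fewer than fifty such events.

For the lower bounds, fix a small absolute constant $c_0$ and put $q=16c_0\varepsilon$. For $|D|\le(c_0\varepsilon)^{1-1/\tau}$, let $W_D$ equal $D$ with probability $1-q$ and $-(1-q)D/q$ with probability $q$. Then
$$
\mathbf EW_D=0,\qquad \|W_D\|_{L_\tau}\le|D|+q^{1/\tau-1}|D|\le1/2. \tag{A.1}
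$$
Let $G$ be the law with density $f(x)=4\cos^2(2\pi x)$ on $[-1/4,1/4]$. Write $G_x$ and $f_x$ for the translates by $x$. The function $\sqrt f$ is Lipschitz, and
$$
\mathrm{TV}(G_x,G)\le C(|x|\wedge1),\qquad \int\sqrt{f_xf}\ge1-20x^2. \tag{A.2}
$$

**Lemma A.1.** *Let $X$ be deterministic and $\log(1/\delta)\le o\le n$. Suppose that $X(\beta_1-\beta_0)=D\mathbf 1+g+h$, as in the definition of $\mathcal T(c_0o,c_0\log(1/\delta))$. Let $P\in\mathcal P_\tau$ be the convolution of $G$ with the law of $W_D$. Consider the hypotheses*

- *$H_0$: $\beta^*=\beta_0$, the noise has law $P$, and there are no outliers;*
- *$H_1$: $\beta^*=\beta_1$, the noise has law $G\in\mathcal P_\infty$, and there are at most $o$ outliers.*

*For a suitable adversary, the two error probabilities of every test add up to at least $10\delta$.*

*Proof.* Move the coordinates with $|g_i|>1/10$ from $g$ to $h$. There are at most $100c_0o$ of them.

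Under $H_1$, the uncorrupted variable $y_i-X_i^T\beta_0$ has law $G_{D+g_i+h_i}$. Its total variation distance from the translate $P_{g_i}$ is at most $q+C(|h_i|\wedge1)$. The adversary applies independent maximal couplings to produce the laws $P_{g_i}$. The expected number of changes is at most $Cc_0o$, so more than $o$ changes are needed with probability at most $(eCc_0)^o\le\delta$. In that case the adversary does nothing.

Convolution does not decrease the Hellinger affinity. By (A.2), the affinity between $\bigotimes_iP_{g_i}$ and $P^{\otimes n}$ is therefore at least $e^{-40\|g\|_2^2}$. By Le Cam's inequality, the sum of the error probabilities is at least
$$
\tfrac12e^{-80\|g\|_2^2}-\delta\ge\tfrac12\delta^{1/4}-\delta\ge10\delta. \qquad\blacksquare
$$

**Lemma A.2.** *In the setting of Theorem 2.1, put*
$$
\mathcal V=\{Xu+D\mathbf 1:\|u\|_0\le2s,\ D\in\mathbb R\},\quad \mathcal W=\{[v]_1:v\in\mathcal V\},\quad \bar\psi(x)=\mathbf E\psi(x+\xi_1).
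$$
*It is likely that, for all $w\in\mathcal W$ and $t\in\mathcal V$,*
$$
\Big|\sum_iw_i\big(\psi(t_i+\xi_i)-\bar\psi(t_i)\big)\Big|\le C(\sqrt k\|w\|_2+k).
$$

*Proof.* For $v\in\mathcal V$, set $\hat v_i=\lfloor n[v_i]_{2n}\rfloor/n$. The set $\mathcal V$ is a union of at most $p^{2s}$ subspaces of dimension at most $2s+1$. On each, $\hat v$ is determined by the position of $v$ relative to $Cn^3$ hyperplanes. Hence $\hat v$ takes at most $p^{2s}(Cn^3)^{2s+1}\le e^{Ck}$ values.

Hoeffding's inequality and a union bound prove the claim for all pairs $([\hat v]_1,\hat t)$. Rounding changes $\|w\|_2$ by at most one. It changes the $i$-th summand by at most $C/n$, unless $|\xi_i|>n$. Since $\Pr(|\xi_i|>n)\le n^{-2}$, the probability of more than $k$ such exceptions is at most $(e/n)^k\le\delta/100$. ∎

**Lemma A.3.** *In the setting of Theorem 2.2, there is an estimator $b_0$, not depending on $o$ or $\tau$, such that on an intersection of likely events*
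$$
\|\beta^*-b_0\|_*\le C\rho,\qquad \rho=r+\ell\varepsilon,
$$
*with $\ell=1$. A polynomial-time estimator satisfies the same bound with $\ell=\sqrt{\log(e/\varepsilon)}$.*

*Proof.* For $i\le N=\lfloor n/2\rfloor$, put $\tilde X_i=(X_{2i}-X_{2i-1})/\sqrt2$, and define $\tilde y_i$ and $\tilde\xi_i$ in the same way. The $\tilde X_i$ are symmetric and satisfy the conditions on $Z_1$. At most $o$ of the $\tilde y_i$ are corrupted. Let
$$
F(v,u)=\frac1N\sum_i\psi(\tilde\xi_i+\tilde X_i^Tv)\,\psi(\tilde X_i^Tu).
$$
Fix $R\ge1$ and write each product as $ab=((a+b)^2-(a-b)^2)/4$. Symmetrization, the contraction principle, (F1) and (F2) bound the expected supremum of $|F-\mathbf EF|$ over $\|u\|_*,\|v\|_*\le R$ by $CRr_0$. By the bounded differences inequality, the supremum is likely to be at most $CRr$.

We have $\mathbf EF(0,u)=0$. If $\|u\|_2=1$, the variable $S=\tilde X_1^Tu$ satisfies $\Pr(c\le|S|\le C)\ge c$. Also $\Pr(|\tilde\xi_1|\le2)\ge3/4$. So for $0\le t\le1$,
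$$
\mathbf EF(tu,u)=\int_0^t\mathbf E\big[\psi'(\tilde\xi_1+xS)\,S\,\psi(S)\big]dx\ge ct .
$$
The map $t\mapsto F(tu,u)$ is non-decreasing. Hence, for all $t\ge0$ and all unit vectors $u$ with $\|u\|_*\le R$,
$$
|F(0,u)|\le CRr,\qquad F(tu,u)\ge c(t\wedge1)-CRr. \tag{A.3}
$$

*First estimator.* Let $b_0$ minimize over $\mathcal B$, up to an additive error $r$, the criterion
$$
\sup_{\|u\|_*\le5}\Big|\frac1N\sum_i\psi(\tilde y_i-\tilde X_i^Tb)\,\psi(\tilde X_i^Tu)\Big|.
$$
The outliers change the criterion by at most $C\varepsilon$, so its value at $\beta^*$ is at most $C(r+\varepsilon)$. Put $\Delta=\beta^*-b_0$ and $t=\|\Delta\|_2$. Both vectors belong to $\mathcal B$, which gives $\|\Delta\|_*\le3t+2r_0$. If $t\ge r_0$, apply (A.3) with $u=\Delta/t$ and $R=5$ to get $t\wedge1\le C(r+\varepsilon)$. The right side is less than one, and the claim follows.

*Second estimator.* Let $\tilde b$ minimize the convex function
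$$
\frac1N\sum_i\log\cosh(\tilde y_i-\tilde X_i^Tb)+\frac{C_1r}{\sqrt s}\|b\|_1 .
$$
Put $\Delta=\beta^*-\tilde b$ and $t=\|\Delta\|_2$. The optimality condition and $\beta^*\in\mathcal B$ imply
$$
\frac1N\sum_i\psi(\tilde y_i-\tilde X_i^T\tilde b)\,\tilde X_i^T\Delta\le\frac{C_1r}{\sqrt s}(\|\beta^*\|_1-\|\tilde b\|_1)\le C_1r(3t+2r_0-\|\Delta\|_*).
$$
By (F1) and (F2), $|N^{-1}\sum_i\psi(\tilde\xi_i)\tilde X_i^T\Delta|\le Cr\|\Delta\|_*$.

To control the outliers, apply (F3) to $U=\{\|u\|_2\le1,\ \|u\|_*\le\rho/r\}$ and take a union bound over all sets $I$ of $o$ rows. By the Cauchy–Schwarz inequality, for $u\in U$,
$$
\frac1N\sum_{i\in I}|\tilde X_i^Tu|\le\frac{C\sqrt o}{N}\Big(\sqrt{o\log(e/\varepsilon)}+\sqrt n\rho\Big)\le C\rho .
$$
By homogeneity, the outliers contribute at most $C(\rho t+r\|\Delta\|_*)$. If $C_1$ is large enough and $t\ge r$, we conclude that
$$
\frac1N\sum_i\big(\psi(\tilde\xi_i+\tilde X_i^T\Delta)-\psi(\tilde\xi_i)\big)\tilde X_i^T\Delta+r\|\Delta\|_*\le C\rho t .
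$$
The sum is non-negative, so $u=\Delta/t$ satisfies $\|u\|_*\le R:=C\rho/r$. Since $|\psi(x)|\le|x|$, the first term is at least $t(F(tu,u)-F(0,u))$. Now (A.3) gives $t\le C\rho$.

Finally, set $b_0=\mathrm{top}_{2s}(\tilde b)$ and $\beta'=\mathrm{top}_{2s}(\beta^*)$. Then $\|\beta^*-\beta'\|_*\le2r_0$. The vector $b_0-\beta'$ is $4s$-sparse and has Euclidean norm at most $2\|\tilde b-\beta'\|_2\le C\rho$. ∎

## Appendix B. Proofs of the main results.

### B.1. Proof of Theorems 2.3 and 2.4(i).

A $2s$-sparse vector is a difference of two $s$-sparse vectors, so Theorem 2.3 follows from Lemma A.1. We turn to random designs.

*The term $r$.* We use noise $G$, no outliers, and vectors in $\mathcal B_0$. Compare $0$ with a $1$-sparse $u$ such that $\|u\|_\Sigma=c\eta$. By (A.2), the affinity per observation is at least $1-20c^2\eta^2$. Le Cam's inequality gives the lower bound $c\eta$. This also covers $r_0$ if $s\log(ep/s)\le C$.

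Otherwise, assume that $|\mu_1|=\max_j|\mu_j|$ and put $s'=1\vee\lfloor s/16\rfloor$. The sparse Varshamov–Gilbert lemma provides at least $\exp(cs\log(ep/s))$ subsets of $\{2,\dots,p\}$ of size $s'$, with pairwise symmetric differences at least $s'/2$.

On each subset place entries $\pm a/\sqrt{s'}$, with signs chosen greedily so that $|\sum\pm\mu_j|\le|\mu_1|$. Then choose the first coordinate, of size at most $a/\sqrt{s'}$, so that $\mu^Tu=0$. The resulting vectors are $s$-sparse, have norm at most $2a$, and are $ca$-separated in $\|\cdot\|_\Sigma$.

Let $\bar f(x)=(1-a^2)f(x)+a^2e^{-|x|}/2$. We have $|f_t-f|\le C(|t|\sqrt f+t^2)$, and $f_t-f$ is supported on a subset of $\{|x|\le|t|+1\}$ of measure at most one. Consequently,
$$
\chi^2(f_t\,\|\,\bar f)\le C\big(a^2+t^2+t^4e^{|t|}/a^2\big).
$$
For $t=Z_1^Tu$, the right side has expectation at most $Ca^2$. The mutual information between $u$ and the data is thus at most $Cna^2$. Fano's inequality with $a=cr_0$ gives the lower bound $cr_0$.

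*The minimum.* If $\varepsilon<r^2$, then $\varepsilon^{1-1/\tau}\le r$ and there is nothing more to prove. Assume $\varepsilon\ge r^2$, so that $o\ge\log(1/\delta)$. Suppose that
$$
|\mu^Tu|\le c\,\varepsilon^{1-1/\tau},\qquad \mathrm{Var}(X_1^Tu)\le c^2\varepsilon_*^2. \tag{B.1}
$$
Write $Xu=(\mu^Tu)\mathbf 1+Zu$. With probability at least $1/2$, we have $\|Zu\|_2^2\le2c^2n\varepsilon_*^2$. On this event Lemma A.1 applies with $D=\mu^Tu$: take $g=Zu$ if $\varepsilon_*=\eta$, and $h=Zu$ otherwise. The law $P$ does not depend on $X$. So every test between $\beta_0=0$ and $\beta_1=u$ has total error probability at least $5\delta$.

Let $u$ attain the minimum in the definition of $\alpha_K$, scaled so that
$$
\|u\|_\Sigma=c\min\{\varepsilon^{1-1/\tau},\ \varepsilon_*/\sin\alpha_K\}.
$$
Then (B.1) holds and $\|u\|_2\le\varepsilon_*$. Moreover, $\|u-\mathrm{top}_s(u)\|_1\le\sqrt{K-s}\,\varepsilon_*\le\sqrt s\,r_0$, so $u\in\mathcal B$. ∎

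### B.2. Proof of Theorem 2.4(ii).

Section B.1 proves the bound on $\mathcal B_0$ with $\alpha_s$ in place of $\alpha_{K_0}$. We may again assume $\varepsilon\ge r^2$. After changing signs of coordinates, we may also assume that all $\mu_j\ge0$.

Let $I$ index the coordinates of $\mu$ with ranks $s+1,\dots,K_0\wedge p$. Put $M=\|\mu_I\|_2$ and $L=n\varepsilon_*^2$. It suffices to prove the lower bound $c_\tau\min\{\varepsilon^{1-1/\tau},\varepsilon_*M\}$ when $M>100\|\mu\|_{(s)}$.

In this case $\mu_j\le M/(100\sqrt s)$ on $I$. Hence $s\le|I|\le s^2/L$, and so $1\le L\le s$. Also $s^2/n\le L$, because $\varepsilon\ge s/n$.

*The prior.* For $j\in I$, let $\beta_j$ independently equal $a/\sqrt n$ with probability $\pi_j=\sqrt L\mu_j/(4M)$, and zero otherwise. The remaining coordinates are zero. Then
$$
\sum_j\pi_j\le s/4,\qquad \sum_j\pi_j^2=L/16,\qquad D:=\mathbf E\,\mu^T\beta=a\varepsilon_*M/4,\qquad \mathrm{Var}(\mu^T\beta)\le D^2/25 .
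$$
By the inequalities of Markov and Chebyshev, the event $\{\|\beta\|_0\le s,\ D/2\le\mu^T\beta\le2D\}$ has probability at least $1/2$. Condition the prior on it.

Choose the largest $a\le a_0$ for which $2D\le(c_0\varepsilon)^{1-1/\tau}$, where $a_0=a_0(\tau)$ is small. Then $D$ has the desired order, and $\|\beta\|_\Sigma\ge D/2$ on the support of the prior.

*The hypotheses.* Choose $v=v(\tau)$ so that $N(0,v)$ has $L_\tau$ norm $1/4$. Under the null law $Q_0$, we have $\beta^*=0$, noise $N(0,v)$, and no outliers.

Under the alternative, draw $\beta^*$ from the prior. Let the noise be the sum of $N(0,v)$ and an independent $W_{-\mu^T\beta^*}$; its law is in $\mathcal P_\tau$ by (A.1). The adversary replaces each rare value of $W$ by its common value. This needs more than $o/2$ changes with probability at most $\delta$. The result is $y_i=Z_i^T\beta^*+N(0,v)$. Let $Q_1$ be the law of these data, averaged over the prior.

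For independent draws $\beta,\beta'$ from the prior,
$$
1+\chi^2(Q_1\|Q_0)=\mathbf E_{\beta,\beta'}\big(\mathbf E_Ze^{(Z^T\beta)(Z^T\beta')/v}\big)^n\le e^{Ca^4s^2/(nv^2)}\,\mathbf E\,e^{n\beta^T\Gamma\beta'/v}.
$$
The inequality uses a second-order expansion of the exponential, the sub-Gaussianity of $Z$, and $\|\beta\|_2^2\le a^2s/n$.

Removing the conditioning costs a factor of at most $4$. For $T_j=\mathbf E\beta^{\otimes j}$ we have
$$
\mathbf E(\beta^T\Gamma\beta')^j=\langle T_j,\Gamma^{\otimes j}T_j\rangle\le\|T_j\|^2=\mathbf E(\beta^T\beta')^j ,
$$
so $\Gamma$ may be replaced by the identity. The expectation then equals $\prod_j(1+\pi_j^2(e^{a^2/v}-1))$. Therefore
$$
\mathrm{KL}(Q_1\|Q_0)\le\log4+Ca^2L/v .
$$

*Case $L\le1000\log(1/\delta)$.* For small $a_0$, the Bretagnolle–Huber inequality shows that every test has total error probability at least $\delta^{1/4}/8-\delta>2\delta$.

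*Case $L>1000\log(1/\delta)$.* Now $L=o^2/n$, and $\mathrm{KL}(Q_1\|Q_0)\le L/200$ for small $a_0$. Marton's inequality [15] states that a law $Q$ on $\mathbb R^n$ and a product law $Q'$ admit a coupling with expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(Q\|Q')/2}$.

Apply it conditionally on $X$ and use Jensen's inequality. The adversary can turn $Q_1$ into $Q_0$ with at most $o/20$ further changes on average. With probability at least $0.9-\delta$, the total number of changes is at most $o$. Every test then has total error probability at least $0.9-\delta>2\delta$.

In both cases the adversary does nothing if its budget would be exceeded. Hence $\mathfrak R(\mathcal B_0)\ge D/4$. ∎

### B.3. Proof of Theorem 2.1 and Corollary 2.1.

Put $T=11\varepsilon^{-1/\tau}$. We have $|\mathbf E[\xi_1]_T|\le\varepsilon^{1-1/\tau}$ and $k\le o$. By the inequalities of Hoeffding and Bernstein, it is likely that
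$$
\#\{i:|\xi_i|>10\}\le n/50,\qquad \Big|\sum_i[\xi_i]_T\Big|\le C(\sqrt{nk}+To). \tag{B.2}
$$
Work on this event and on that of Lemma A.2. Let $\widehat\beta$ be any $s$-sparse vector whose residuals $e_i=y_i-X_i^T\widehat\beta$ satisfy

1. $\#\{i:|e_i|>10\}\le n/25$;
2. $|\sum_iw_i\psi(e_i)|\le C'(\sqrt k\|w\|_2+o)$ for all $w\in\mathcal W$ with $\sum_iw_i=0$;
3. $|\sum_i[e_i]_T|\le C'(\sqrt{nk}+To)$.

For large $C'$ the vector $\beta^*$ qualifies, so $\widehat\beta$ exists. Put $t=X(\beta^*-\widehat\beta)$. By condition 1 and (B.2), $|t_i|\le20$ for at least $0.9n$ indices.

*The non-constant part.* Let $\gamma=k/o\le1$. By continuity, there is $D$ such that $w=[(t-D\mathbf 1)/\gamma]_1$ has zero sum. Necessarily $|D|\le21$, and $w\in\mathcal W$. Define
$$
S=\sum_i|w_i|\,(|t_i-D|\wedge1),\qquad\text{so that}\qquad S\ge\gamma\|w\|_2^2 .
$$
The function $\bar\psi$ is increasing, and $\bar\psi'\ge c$ on $[-22,22]$. Condition 2 and Lemma A.2 give
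$$
cS\le\sum_iw_i\big(\bar\psi(t_i)-\bar\psi(D)\big)=\sum_iw_i\bar\psi(t_i)\le C(\sqrt k\|w\|_2+o)\le C(\sqrt{oS}+o).
$$
Thus $S\le Co$. Write $t-D\mathbf 1=g+h$, where $g$ collects the coordinates of absolute value at most $\gamma$. Then $\|g\|_2^2\le\gamma S\le Ck$ and $\sum_i(|h_i|\wedge1)\le S\le Co$.

*The constant part.* Note that $|[x+h_i]_T-[x]_T|\le2T(|h_i|\wedge1)$ and $\|g\|_1\le C\sqrt{nk}$. Condition 3 and (B.2) therefore imply
$$
\Big|\sum_i\big([\xi_i+D]_T-[\xi_i]_T\big)\Big|\le C(\sqrt{nk}+To).
$$
All the summands have the sign of $D$. Those with $|\xi_i|\le10$ have absolute value at least $|D|\wedge1$. Hence $|D|\le C(\sqrt{k/n}+\varepsilon^{1-1/\tau})$. Transferring a constant of size at most $C\sqrt{k/n}$ from $D$ to $g$ proves the theorem.

*The corollary.* Assume that $+1$ is the more frequent sign, and note that $k\asymp\log(1/\delta)$. Suppose $Xu\in\mathcal T(Co,Ck)$. Averaging over the two groups of indices gives
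$$
|u-D|\wedge1\le C(\eta+\varepsilon),\qquad |u+D|\wedge1\le C(\eta/\sqrt\nu+\varepsilon/\nu).
$$
Together with $|D|\le C\varepsilon^{1-1/\tau}$, these inequalities yield the upper bound.

For the lower bound, use Theorem 2.3. The choice $g=Xu$ gives the term $\eta$. For the minimum, take $D=u$ and let either $g$ or $h$ equal $-2u$ on the smaller group. ∎

### B.4. Proof of Theorem 2.2.

We treat both estimators together, with $\ell=1$ for the first. Let $b_0$ be given by Lemma A.3, and put $\Delta=\beta^*-b_0$. The residuals are
$$
R_i=y_i-X_i^Tb_0=D+e_i+\xi_i+\theta_i^*,\qquad D=\mu^T\Delta,\quad e_i=Z_i^T\Delta .
$$
Consider the grid $\{2^jr^2:j\ge0\}\cap(0,2c]$. In Steps 1–3, $\varepsilon$ denotes any grid point that is at least the true fraction of outliers, and $\varepsilon_*,\ell,\rho,K$ are computed from it. Thus $\|\Delta\|_*\le C\rho$ and $\rho^2\le C\varepsilon$.

Bars over $X$ and $Z$ denote sample means. By (F2), (F3) and Hoeffding's inequality, it is likely that
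$$
\|\bar Z\|_{(s)}\le Cr,\qquad \frac1n\sum_i(Z_i^Tu)^2\le C\|u\|_*^2\ \text{ for all }u,\qquad \#\{i:|\xi_i|>4\}\le n/10. \tag{B.3}
$$
In particular $n^{-1}\sum_ie_i^2\le C\rho^2$, and a median $m$ of the $R_i$ satisfies $|m-D|\le5$. Put $x=D-m$.

**Step 1: estimating $D$ as a mean.** Define
$$
A_\varepsilon=m+\frac1n\sum_i[R_i-m]_T,\qquad T=5+\varepsilon^{-1/\tau}.
$$
Let $\xi_i'=[\xi_i]_{r^{-2/\tau}}$. For finite $\tau$, Bernstein's inequality shows that the following is likely:
$$
\#\{i:\xi_i'\ne\xi_i\}\le Cnr^2,\qquad \Big|\frac1n\sum_i\xi_i'\Big|\le Cr,\qquad \frac1n\sum_i|\xi_i'|^\tau\le C .
$$
This event does not depend on the grid point. Replacing $R_i-m$ by $x+\xi_i'$ changes $A_\varepsilon$ by at most $C(T\varepsilon+\rho)$. Moreover,
$$
\big|[x+\xi_i']_T-(x+\xi_i')\big|\le|\xi_i'|\,\mathbf 1\{|\xi_i'|>\varepsilon^{-1/\tau}\}\le\varepsilon^{1-1/\tau}|\xi_i'|^\tau .
$$
For $\tau=\infty$, we have $\xi_i'=\xi_i$ and this clipping error is zero. In either case,
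$$
|A_\varepsilon-D|\le C(\rho+\varepsilon^{1-1/\tau}). \tag{B.4}
$$

**Step 2: bounded weights.** Let $w$ solve the convex problem
$$
V_\varepsilon=\min_{\sum_iw_i=0}\ \Big\{\varepsilon_*\|w\|_\infty+(r+\varepsilon_*)\Big\|\frac1n\sum_iw_iX_i-\bar X\Big\|_{(s)}\Big\}.
$$
It depends only on the design and on $\varepsilon_*$. The $j$-th smallest value of $\varepsilon_*$ on the grid is at least $2^{j-2}\eta$. We give the events associated with that value failure probability $c2^{-j}\delta$. The corresponding deviation $\sqrt{\log(2^j/(c\delta))/n}$ is at most $C\varepsilon_*$. So the bounds in Steps 2 and 3 are likely to hold at all grid points simultaneously.

We claim that
$$
V_\varepsilon\le C\varepsilon_*/\sin\alpha_K . \tag{B.5}
$$
Let $\mu'=\mathrm{top}_K(\mu)$. Assumption 2 and Hölder's inequality give $\mathbf E|Z_1^Tu|\ge c\|u\|_2$. Hence the functional $Z_1^Tu\mapsto\langle\mu',u\rangle$ has norm at most $C\|\mu'\|_2$ on a subspace of $L_1$. By the Hahn–Banach theorem, there is a function $\phi$ with
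$$
\|\phi\|_\infty\le C\|\mu'\|_2,\qquad \mathbf E\,\phi(Z_1)Z_1=\mu' .
$$
Take $w_i'=\phi(Z_i)-n^{-1}\sum_j\phi(Z_j)$. Then (F2) and (B.3) give
$$
\Big\|\frac1n\sum_iw_i'X_i-\bar X\Big\|_{(s)}\le C(r+\varepsilon_*)\|\mu'\|_2+\|\mu-\mu'\|_{(s)}+Cr .
$$
We also have $\|\mu-\mu'\|_{(s)}\le\sqrt{s/K}\,\|\mu'\|_2$, $(r+\varepsilon_*)\sqrt{s/K}\le C\varepsilon_*$, and $(r+\varepsilon_*)^2\le C\varepsilon_*$. Therefore $V_\varepsilon\le C\varepsilon_*(1+\|\mu'\|_2)$, which is (B.5).

**Step 3: estimating $D$ as a linear functional.** Let $\varphi(z)=10\sin(z/10)$, and define
$$
B_\varepsilon=\frac{\sum_iw_i\,\varphi(R_i-m)}{\sum_i\varphi'(R_i-m)} .
$$
Put $\lambda(z)=\mathbf E\varphi'(z+\xi_1)$. For $|z|\le5$ we have $\lambda(z)\ge1-(z^2+1)/200\ge0.8$.

Each of $\varphi(z+\xi)$ and $\varphi'(z+\xi)$ is a linear combination of $\sin(\xi/10)$ and $\cos(\xi/10)$ with bounded coefficients. Apply Hoeffding's inequality and (F2) to these two functions, conditionally on the design. Using (B.3) and $\sum_iw_i=0$, we obtain for all $z$ at once
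$$
\Big|\frac1n\sum_iw_i\varphi(z+\xi_i)\Big|\le C\varepsilon_*\|w\|_\infty,\qquad \Big|\frac1n\sum_i\varphi'(z+\xi_i)-\lambda(z)\Big|\le Cr,
$$
$$
\Big\|\frac1n\sum_iw_i\big(\varphi'(z+\xi_i)-\lambda(z)\big)Z_i\Big\|_{(s)}\le C(r+\varepsilon_*)\|w\|_\infty .
$$
We may thus take $z=x$ and use (F1), even though $x$ and $\Delta$ depend on the adversary.

Put $S=n^{-1}\sum_iw_ie_i$. Removing the outliers changes the normalized numerator of $B_\varepsilon$ by at most $C\varepsilon\|w\|_\infty$. A Taylor expansion in $e_i$, together with $\rho^2\le C\varepsilon$, then gives
$$
\Big|\frac1n\sum_iw_i\varphi(R_i-m)-\lambda(x)S\Big|\le C\varepsilon_*\|w\|_\infty,\qquad \Big|\frac1n\sum_i\varphi'(R_i-m)-\lambda(x)\Big|\le C\rho .
$$
Since $|S|\le C\rho\|w\|_\infty$, it follows that $|B_\varepsilon-S|\le C\varepsilon_*\|w\|_\infty$. Furthermore,
$$
S-D=\Big\langle\frac1n\sum_iw_iX_i-\bar X,\ \Delta\Big\rangle+\bar Z^T\Delta .
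$$
Using (F1) and $\rho\le\ell(r+\varepsilon_*)$, we arrive at
$$
|B_\varepsilon-D|\le C(r+\ell V_\varepsilon). \tag{B.6}
$$

**Step 4: adaptation and the final estimator.** For each grid point, let $J_\varepsilon$ be the intersection of the two intervals for $D$ given by (B.4) and (B.6). It is computable from the data. Find the smallest grid point $\hat\varepsilon$ for which $\bigcap_{\varepsilon'\ge\hat\varepsilon}J_{\varepsilon'}$ is non-empty, and let $\widehat D$ be any point of this intersection.

Now let $\varepsilon$ be the first grid point that is at least the true fraction of outliers. Then $D\in J_{\varepsilon'}$ for all $\varepsilon'\ge\varepsilon$. Hence $\hat\varepsilon\le\varepsilon$, and both $D$ and $\widehat D$ lie in $J_\varepsilon$. By (B.5),
$$
|\widehat D-D|\le C\big(\rho+\min\{\varepsilon^{1-1/\tau},\ \ell\varepsilon_*/\sin\alpha_K\}\big). \tag{B.7}
$$

Let $a=\mathrm{top}_s(\bar X)$. By (F1) and (B.3), $|D|\le C\rho(1+\|a\|_2)$. If $\|a\|_2\le1$, output $\widehat\beta=b_0$; its error is at most $C\rho$. Otherwise output $\widehat\beta=b_0+v$, where $v=\widehat Da/\|a\|_2^2$. Since $\bar X^Tv=\widehat D$, we have
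$$
\|v\|_2\le|\widehat D-D|+C\rho,\qquad |\mu^Tv-\widehat D|\le Cr\|v\|_2 .
$$
Consequently,
$$
\|\widehat\beta-\beta^*\|_\Sigma\le\|v-\Delta\|_2+|\mu^Tv-D|\le C(\rho+|\widehat D-D|).
$$

If the true fraction is below $r^2$, the right side of (B.7) is at most $Cr$. Otherwise the grid point is at most twice the true fraction. Since $K$ and $\ell$ are non-increasing in $\varepsilon$, (B.7) gives (2.1) at the true fraction. For $\ell=1$ the right side of (2.1) is at most $C\Psi_\tau$, because the minimum is at least $\varepsilon$. All steps after the computation of $b_0$ take polynomial time. ∎

### B.5. Proof of Theorem 2.5.

For the upper bound, use the first estimator of Theorem 2.2 with the exponent $\tau_0$. It applies because $\mathcal P_\tau\subset\mathcal P_{\tau_0}$. We have
$$
\varepsilon^{1-1/\tau_0}\le(r+\varepsilon)\,r^{-1/\tau_0},\qquad \frac{\varepsilon_*}{\sin\alpha_K}\le\frac{C\varepsilon_*\sqrt{K/s}}{\sin\alpha_s}\le\frac{C(r+\varepsilon)}{\sin\alpha_s}.
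$$
Since $\Psi_\tau(\varepsilon)\ge r+\varepsilon$ for every $\tau$, the bound follows.

For the lower bound, take $o=\lceil nr\rceil$, so that $r\le\varepsilon\le2r$. Let $u$ attain the minimum in the definition of $\alpha_s$, with
$$
\|u\|_\Sigma=c\,r\min\{r^{-1/\tau_0},\ 1/\sin\alpha_s\}.
$$
Then (B.1) holds with the exponent $\tau_0$, so every test between the hypotheses of Lemma A.1 has total error probability at least $5\delta$.

Consider an estimator that achieves the factor $\Lambda$. Under $H_0$ there are no outliers, and its error is at most $\Lambda\Psi_{\tau_0}(0)=\Lambda r$. Under $H_1$ the noise is bounded, and its error is at most $\Lambda\Psi_\infty(\varepsilon)\le3\Lambda r$. Each statement holds with probability at least $1-\delta$. If $4\Lambda r<\|u\|_\Sigma$, the estimator would give a test with total error probability at most $2\delta$. Hence $\Lambda\ge\|u\|_\Sigma/(4r)$. ∎
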